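# Buy-and-Hold Strategies for Rolling Horizons in Markets with Bounded Daily Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In buy-and-hold trading with bounded daily returns, an adversary can hold any one investor to an $O(1/n)$ fraction of the optimum over an $n$-day horizon. We ask whether one price sequence can do the same, on average, to investors who start on all possible days. It cannot. Suppose that the return bounds are fixed and that each investor observes the daily returns from $h$ days before her start. Then the best average fraction that can be guaranteed is $\Theta\big((\log n+\sqrt{\min\{h,n\}})/n\big)$. Our upper and lower bounds are asymptotically within a factor of 7, and within a factor of 2 for $h=0$. All static strategies remain at $O(1/n)$.

## 1. Introduction

Chen, Kao, Lyuu, and Wong [2] introduced the following *buy-and-hold trading problem*. An investor must convert one dollar into shares of a security within $n$ days and may never sell. On day $t$ she sees the *exchange rate* $e_t$, in shares per dollar, and decides how much to spend. Consecutive rates satisfy $e_t/\beta\le e_{t+1}\le\alpha e_t$ for known constants $\alpha,\beta>1$. Her *payoff* is the number of shares she acquires divided by the largest rate of her $n$ days.

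An algorithm is *static* if its daily amounts do not depend on the rates; a *dynamic* algorithm may use the rates seen so far. The best static algorithm is the *balanced strategy* of [2]. Its worst-case payoff is $1/r_{\rm s}^*$, where

$$r_{\rm s}^*=1+(n-1)\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1}.$$

This worst case is tailored to one investor. The problem, however, is motivated by a large population of savers, who start on different days and share one market. We therefore ask how well such a population can do.

A *market* is a sequence $\vec e=(e_t)_{t\in\mathbb Z}$ that obeys the return bounds. *Investor $s$* trades on days $s,\ldots,s+n-1$. All investors run the same algorithm $\mathcal B$. The algorithm has *history* $h\ge0$ if on day $t$ investor $s$ knows $e_{s-h},\ldots,e_t$. Rates are normalized as in [2], so she knows them only up to a common factor, and she is not told $s$. Let $H_s$ be her expected payoff. The *rolling ratio* of $\mathcal B$ is

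$$\bar\Upsilon_{\mathcal B}=\sup_{\vec e}\Big(\liminf_{N\to\infty}\frac1N\sum_{s=1}^N H_s\Big)^{-1}.$$

Thus the adversary still chooses every rate after examining $\mathcal B$, but it does not choose the starting day. The rolling ratio is the harmonic mean of the investors' realized competitive ratios in the worst market. It is not a guarantee for each individual. Let $r^*(n,h)$ be the infimum of $\bar\Upsilon_{\mathcal B}$ over all algorithms with history $h$.

We prove that for fixed $\alpha,\beta$ and $n\to\infty$, uniformly in $h$, the ratio $r^*(n,h)$ lies between $1-o(1)$ and $4+2\sqrt2+o(1)$ times

$$\rho(n,h)=\frac{n\ln\beta}{\ln n+\sqrt{2\min\{h,n\}\ln\beta}}.\tag{1}$$

The two ends of this tradeoff are as follows.

- With $n$ days of history, an explicit algorithm has rolling ratio at most $2+(2+\sqrt2)\sqrt{n\ln\beta}$, for all $n$, $\alpha$, and $\beta$. Older history does not improve the order.
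- With no history, the ratio is still sublinear. It lies between $1-o(1)$ and $2+o(1)$ times $n/\log_\beta n$. A history of $O(\log^2 n)$ days does not improve this order.

In contrast, every static algorithm has rolling ratio greater than $r_{\rm s}^*-1$, and every dynamic algorithm has ratio $\Omega(n)$ if the adversary chooses the starting day. The improvement therefore requires both a dynamic algorithm and an average over starting days. Note also that $r_{\rm s}^*$ is symmetric in $\alpha$ and $\beta$, while (1) involves only $\beta$, the limit on the daily rise of the share price.

Earlier work on this model, including the dynamic algorithms of Zhang, Xu, Zheng, and Dong [9], treats a single horizon. The use of random thresholds in trading comes from El-Yaniv, Fiat, Karp, and Turpin [4], who assume a known range of rates. Here no useful range is given, and the task is to infer one.

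Yam, Yung, and Zhou [8] and Allaart [1] maximize the same payoff when $\ln e_t$ is a Bernoulli random walk. For the symmetric walk they show that stopping at once is optimal, with payoff of order $n^{-1/2}$. This already implies $r^*(n,h)=\Omega(\sqrt n)$. Our first algorithm attains that order in every market.

Drucker [3] and Qiao and Valiant [5] showed that averages of an adversarial sequence become predictable at a random time. Their predictors must also choose the window length, which is fixed here. Our elementary Lemma 2.2 is related to the density bound for winnowing [7] and to the study of the location of a stationary maximum by Samorodnitsky and Shen [6]. We know of no earlier study of the rolling ratio.

Section 2 develops tools for overlapping horizons. Section 3 derives the two algorithms and the lower bound, and compares them with the balanced strategy. Section 4 lists open problems.

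## 2. General analysis of rolling horizons

Let $a=\ln\alpha$, $b=\ln\beta$, and $x_t=\ln e_t$, so that $-b\le x_{t+1}-x_t\le a$. We call $x_t$ the *level* on day $t$. Let $W_s=\{s,\ldots,s+n-1\}$ and $m_s=\max_{t\in W_s}x_t$. Let $\tau_s$ be the last day of $W_s$ with level $m_s$.

A dollar spent by investor $s$ on day $t$ contributes $\exp(x_t-m_s)$ to her payoff. Let FIRST and LAST be the algorithms that spend everything on the first and the last day. Their payoffs are

$$f_s=\exp(x_s-m_s),\qquad \ell_s=\exp(x_{s+n-1}-m_s).$$

Payoffs are linear in the amounts spent. Hence a randomized algorithm is equivalent to the deterministic one that spends its expected amounts, and algorithms can be mixed by dividing the capital. Capital left over by our algorithms is spent on the last day, which can only help.

An *order* consists of nonincreasing thresholds $\theta_t$ on consecutive days of $W_s$. It spends its money on the first of those days with $x_t\ge\theta_t$.

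**Fact 2.1.** *If $\theta_q\le x_q$ on some day $q$ of an order, then the order pays at least $\exp(\theta_q-m_s)$ per dollar.*

*Proof.* It is filled on a day $t\le q$, and $x_t\ge\theta_t\ge\theta_q$. ∎

The next lemma shows that the adversary cannot move $m_s$ without paying FIRST or LAST.

**Lemma 2.2.**

1. *$\tau_s$ is nondecreasing in $s$.*
2. *For $s\le s'$, we have $m_s-m_{s'}\le b\sum_{u=s}^{s'-1}f_u$ and $m_{s'}-m_s\le a\sum_{u=s+1}^{s'}\ell_u$.*
3. *For $1\le h\le n$, the investors $s\ge1$ with $\tau_s\ne\tau_{s-h}$ have lower density at least $h/n$.*

*Proof.* Statement 1. If $\tau_{s+1}<\tau_s$, then both days lie in $W_s\cap W_{s+1}$ and so have the same level. This contradicts the choice of $\tau_{s+1}$.

Statement 2. If $m_{u+1}<m_u$, then $x_u=m_u$. Hence $f_u=1$ and $m_{u+1}\ge x_{u+1}\ge m_u-b$. Thus $m_u-m_{u+1}\le bf_u$ always holds. Symmetrically, $m_u-m_{u-1}\le a\ell_u$. Now sum over $u$.

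Statement 3. By Statement 1, the investors with a given value of $\tau_s$ form a run of some length $k\le n$. The first $\min\{h,k\}\ge kh/n$ of them have $\tau_s\ne\tau_{s-h}$. ∎

## 3. Dynamic algorithms of optimal order

In this section, asymptotic notation refers to $n\to\infty$ with $\alpha,\beta$ fixed, and is uniform in $h$ and in the market. We write $z_+=\max\{z,0\}$.

### 3.1. Deriving an algorithm with history

Our first algorithm bets that $m_s$ has changed little during the last $h$ starting days. When the bet fails, other investors recover the loss on their first or last days.

Let $1\le h\le n$, $w=\sqrt{2bh}$, and $\Lambda=\sqrt{h/b}$. Let $y_s=\max\{x_{s-h},\ldots,x_{s-1}\}$. We describe the algorithm HIST for investor $s$ with a capital of $C=2+(2+\sqrt2)\sqrt{bh}$ dollars. The actual amounts are divided by $C$.

1. Spend $bh/w$ on the first day.
2. For each $z\in[0,w]$, put $\frac{w+1-z}{w}\,dz$ into an order on $W_s$ with constant threshold $y_s-z$.
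3. For $u=s-h+1,\ldots,s$, spend $2b\,\ell_u\big(1-\Lambda^{-1}\sum_{v=s-h+1}^{u}\ell_v\big)_+$ on day $u+n-1$.
4. Spend $1+h/\Lambda$ on the last day.

Part 3 is online, because the investor has seen all of $W_u$ by day $u+n-1$. It costs at most $2b\int_0^\Lambda(1-z/\Lambda)\,dz=\sqrt{bh}$. The other parts cost $w/2$, $w/2+1$, and $1+\sqrt{bh}$. The total is therefore at most $C$.

**Theorem 3.1.** *For all $\alpha,\beta>1$ and $1\le h\le n$,*
$$\bar\Upsilon_{\rm HIST}\le\frac nh\Big(2+(2+\sqrt2)\sqrt{h\ln\beta}\Big).$$

*Proof.* Let $\chi_s=1$ if $\tau_s\ne\tau_{s-h}$, and $\chi_s=0$ otherwise. Let $\Delta_s=(m_{s-h}-m_s)_+$ and $\Lambda_s=\sum_{u=s-h+1}^s\ell_u$. We claim that Parts 2 and 3, together with one dollar of Part 4, pay at least

$$\chi_s-\Delta_s/w-\Lambda_s/\Lambda.\tag{2}$$

We may assume that $\chi_s=1$, $\Delta_s<w$, and $\Lambda_s<\Lambda$, since otherwise (2) is not positive.

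*Case 1: $m_s<m_{s-h}$.* The maximum of $W_{s-h}$ is attained before day $s$, so $y_s=m_{s-h}=m_s+\Delta_s$. By Fact 2.1, Part 2 pays at least
$$\int_{\Delta_s}^w\frac{w+1-z}{w}\exp(\Delta_s-z)\,dz=1-\Delta_s/w .$$

*Case 2: $m_s\ge m_{s-h}$.* Since $\tau_s>\tau_{s-h}$, the definition of $\tau_{s-h}$ forces $\tau_s\notin W_{s-h}$. So $\tau_s$ is among the last $h$ days of $W_s$. Moreover, $m_u\le m_s$ for $s-h\le u\le s$, because $W_u\subseteq W_{s-h}\cup W_s$.

Let $k=s+n-1-\tau_s$. For $0\le i\le k$, the level on day $\tau_s+i$ is at least $m_s-bi$. On that day, both the factor $\ell_u$ in Part 3 and the payoff per dollar are therefore at least $\beta^{-i}$. Hence Part 3 and the last-day dollar pay at least
$$(1-\Lambda_s/\Lambda)\Big(2b\sum_{i=0}^k\beta^{-2i}+\beta^{-k}\Big).$$
Since $2b\ge1-\beta^{-2}$, the second factor is at least $1-\beta^{-2k-2}+\beta^{-k}\ge1$. This proves the claim.

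Adding the remaining first-day and last-day purchases to (2), and bounding $\Delta_s$ by Lemma 2.2(2), we obtain
$$C H_s\ge\chi_s+\frac bw\Big(hf_s-\sum_{u=s-h}^{s-1}f_u\Big)+\frac1\Lambda\Big(h\ell_s-\sum_{u=s-h+1}^{s}\ell_u\Big).$$
When summed over $s=1,\ldots,N$, each bracket telescopes to a quantity of absolute value at most $h^2$. The theorem now follows from Lemma 2.2(3). ∎

The proof does not use $\alpha$. This yields a guarantee for a single investor in a stochastic market whose law is unknown.

**Corollary 3.2.** *Suppose that the returns $e_{t+1}/e_t$ form a stationary process bounded below by $1/\beta$. Then HIST with $h=n$ has expected payoff at least $1/\big(2+(2+\sqrt2)\sqrt{n\ln\beta}\big)$.*

*Proof.* By stationarity, $\mathbb E H_1=\mathbb E\frac1N\sum_{s=1}^NH_s$. Apply Fatou's lemma and Theorem 3.1. ∎

Thus, for fixed $\beta$, the symmetric random walk of [1, 8] is the hardest such market up to a constant factor.

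### 3.2. Deriving an algorithm without history

To motivate the second algorithm, consider a market with peaks of equal height every $n$ days. An investor who starts $i$ days after a peak has not seen it. Yet she is within $bi$ of its level, and that level returns about $i$ days before her deadline. A threshold that descends to her starting level with a random slope catches this return with payoff about $1/(bi)$, for all $i$ at once. These payoffs sum to about $(\ln n)/b$. We show that every market either has this structure or pays a simpler algorithm.

Let $L=\lceil\ln n\rceil$, $G=L^8$, $A=L^9$, $M=\lfloor n/L\rfloor$, and $k=\lfloor n/2\rfloor$. The *first half* of $W_s$ consists of its first $k$ days, and the *second half* of the rest. Let $z'_s$ and $z_s$ be the maximum levels of the first and second half, respectively. We define two algorithms.

- SLOPE picks $V$ uniformly from $[0,b]$. It places an order on $W_s$ with thresholds $\theta_t=x_s-L+V(s+n-t+A)$.
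- ECHO picks $U$ uniformly from $[-L^4-1,L^4]$. It places an order on the second half with constant threshold $z'_s+U$.

For large $n$, let MIX give weight $\frac12-\frac1L$ to each of FIRST and SLOPE, and weight $\frac1L$ to each of LAST and ECHO. It uses no history. Put
$$\gamma=\Big(\frac12-\frac1L\Big)\frac{1-\exp(-L)}{b}\ln\frac{M}{9AG}=(1-o(1))\frac{\ln n}{2b}.$$

**Lemma 3.3.** *For sufficiently large $n$, the following holds for every market and every $u$. If MIX pays less than $L^2$ in total to investors $u-n,\ldots,u+2n-1$, then it pays at least $\gamma$ in total to investors $u,\ldots,u+n+2M$.*

*Proof.* Take $u=0$ and $I=\{-n,\ldots,2n-1\}$. Each of the four algorithms has weight at least $1/L$, so its own total payoff on $I$ is less than $L^3$. Let $\mu=\min_{s\in I}m_s$. By Lemma 2.2(2), for large $n$,
$$\mu\le m_s\le\mu+L^4\qquad(s\in I).$$

Call a day *high* if its level is at least $\mu$. Every $W_s$ with $s\in I$ contains a high day. Call $s\in I$ *split* if both halves of $W_s$ contain one.

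For a split investor, $|z_s-z'_s|\le L^4$. The threshold of ECHO then lies in $[z_s-1,z_s]$ with probability $1/(2L^4+1)$. By Fact 2.1, ECHO pays her at least $\exp(z_s-m_s)/L^5$. Therefore

$$\sum_{s\text{ split}}\exp(z_s-m_s)<G.\tag{3}$$

Let $d_s=s+n-\tau_s\ge1$ and $d=\min\{M,d_0,\ldots,d_{n+M}\}$. We prove three claims.

*Claim 1. If $0\le s\le n+2M$ and $d_s\le2M$, then no day of $[s+G,\tau_s-G]$ is high.*

Suppose that $p$ is such a day. Consider the investors $s'$ with
$$\max\{s,p-k+1\}\le s'\le\min\{p,\tau_s-k\}.$$
They lie in $I$, and their number is $\min\{p-s+1,\ n-d_s-k+1,\ k,\ \tau_s-p\}\ge G$. Each has $p$ in her first half, and $\tau_{s'}\ge\tau_s\ge s'+k$. So each is split with $z_{s'}=m_{s'}$, which contradicts (3).

*Claim 2. FIRST pays at least $\frac1b\ln\frac d{3G}$ in total to investors $0,\ldots,n+2M$.*

We may assume $d>3G$. Let $g=\lfloor d/2\rfloor\ge d/3$. Let $p$ be the last high day of $W_0$, and let $q=\tau_{p+g}$. Since $q>p$ is high, $q\ge n$. Since $d_{p+g}\ge d\ge 2g$, we also have $g\le q-p\le n-g$.

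The number of investors with $p$ in the first half and $q$ in the second half is
$$\min\{k,\ n-k,\ q-p,\ n-(q-p)\}\ge g.$$
All of them lie in $[1,p]$, are split, and have $z_s\ge x_q=m_{p+g}$. By (3), one of them has $m_s-m_{p+g}>\ln(g/G)$. The claim follows from Lemma 2.2(2).

*Claim 3. SLOPE pays at least $\frac{1-\exp(-L)}b\ln\frac M{3Ad}$ in total to investors $0,\ldots,n+2M$.*

We may assume $d<M$. Choose $s_0\in[0,n+M]$ with $d_{s_0}=d$, and let $q=\tau_{s_0}$. The horizon ending on day $q-G$ belongs to an investor in $I$. It thus contains a high day $p$ with $q-G-n<p\le q-G$. By Claim 1, $p<s_0+G$.

Let $s=s_0+i$ with $G\le i\le M$. Then $\tau_s\ge q$, so $d_s\le d+i\le2M$. The day $q$ is high and $q\ge s+G$, so Claim 1 applied to $s$ gives $q>\tau_s-G$. Consequently $0<s-p<d_s+2G$. For large $n$,
$$m_s\le x_p+L^4\le x_s+b(d_s+2G)+L^4\le x_s-L+b(d_s+A).$$

The threshold of SLOPE on day $\tau_s$ is uniform on $[x_s-L,\ x_s-L+b(d_s+A)]$. Since $x_s\le m_s$, this interval contains $[m_s-L,m_s]$. By Fact 2.1, SLOPE pays investor $s$ at least $\frac{1-\exp(-L)}{b(d+i+A)}$. The claim follows from
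$$\sum_{i=G}^M\frac1{d+i+A}\ge\ln\frac{d+M+1+A}{d+G+A}\ge\ln\frac M{3Ad}.$$

Since payoffs are nonnegative, Claim 2 remains true when its bound is multiplied by $1-\exp(-L)$. Adding this to Claim 3 cancels $d$, and multiplying by the weight $\frac12-\frac1L$ gives $\gamma$. ∎

**Theorem 3.4.** $\bar\Upsilon_{\rm MIX}\le(2+o(1))\,n/\log_\beta n$.

*Proof.* Divide the investors into consecutive blocks of size $n+2M+1$. Let $T_j$ be the total payoff of block $j$. By Lemma 3.3, either $T_j\ge\gamma$ or $T_{j-1}+T_j+T_{j+1}\ge L^2$. Since $\gamma\le L/b$, in both cases
$$T_j+\frac{T_{j-1}+T_j+T_{j+1}}{bL}\ge\gamma .$$
Averaging over $j$ shows that the mean payoff per investor is at least
$$\frac{\gamma}{(n+2M+1)(1+3/(bL))}=(1-o(1))\frac{\ln n}{2bn}.\qquad∎$$

### 3.3. A matching lower bound

The downturns that defeat static algorithms in [2] reveal their peaks at the first decline. We replace them with sequences that also contain false declines.

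Choose an integer $c$ with $\delta=b/c\le a$, and let $\kappa=\delta/(1-\exp(-\delta))$. Let $D_1,D_2,\ldots$ be independent integer variables with $\Pr(D_j\ge d)=\beta^{-d}$ for $d=0,1,\ldots$.

The *infinite ladder* starts at height 0. For $j=1,2,\ldots$, it rises by $\delta$ per day until it reaches height $j\delta$, called *rung $j$*, and then falls by $b$ per day for $D_j$ days. It first reaches rung $J$ after $J+(c+1)\sum_{j<J}D_j$ days. The *ladder with top $J$* follows the infinite ladder until that day, and afterwards falls by $b$ per day forever.

A *rule* assigns an amount $\phi(\omega)\ge0$ to each finite sequence $\omega$ of heights. The amounts along the prefixes of any one sequence must sum to at most 1. The next lemma is a change-of-measure form of the familiar fact that a martingale cannot be timed.

**Lemma 3.5.** *Let $J\ge1$ be independent of $(D_j)$, with $\Pr(J=j)\le\pi$ for all $j$. Let $X$ be the ladder with top $J$. For every rule $\phi$,*
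$$\mathbb E\sum_t\phi(X_0,\ldots,X_t)\exp(X_t-J\delta)\le\kappa\pi/\delta .$$

*Proof.* Let $Q(\omega)$ be the probability that the infinite ladder begins with $\omega$. Then $\sum_\omega\phi(\omega)Q(\omega)\le1$. Fix $\omega$, let $j$ be its highest rung, and condition on $J=i$.

- If $i<j$, then $\omega$ cannot occur.
- If $i>j$, then $\omega$ has probability $Q(\omega)$, and the exponential factor is at most $\exp(-(i-j)\delta)$.
- If $i=j$, then $\omega$ can occur only if it has fallen on each of the $d\ge0$ days since it first reached rung $j$. In that case its probability is $\beta^dQ(\omega)$, and the factor is $\beta^{-d}$.

So $\omega$ contributes at most $\pi\phi(\omega)Q(\omega)\sum_{i\ge0}\exp(-i\delta)$. Summing over $\omega$ proves the lemma. ∎

**Theorem 3.6.** $r^*(n,h)\ge(1-o(1))\rho(n,h)$.

*Proof.* Fix $\delta$; the implied constants below may depend on it. Let $h'=\min\{h,n\}$ and
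$$K=\Big\lceil\frac n{\sqrt{\ln n}}\Big\rceil,\qquad F=\Big\lfloor n-\frac n{(\ln n)^{1/4}}\Big\rfloor,\qquad \nu=1+\Big\lfloor\frac{\sqrt{2bh'}}\delta\Big\rfloor .$$

We build a random market that is constant up to day 0 and then consists of independent *cycles*. For each cycle, independently draw $B$ uniformly from $\{K,\ldots,2K-1\}$, and $Z$ uniformly from the $\nu$ consecutive integers starting at $\lceil(\ln n)/\delta\rceil$. Measure days and levels from the *opening peak* of the cycle. The cycle has three phases.

1. The level falls by $b$ per day for $B$ days.
2. It stays constant for $F$ days.
3. It follows a new infinite ladder until that ladder first reaches rung $J=cB-Z$.

Since $Z=O(\sqrt n)$, we have $J\ge1$ for large $n$. The cycle ends on a day $T$, its *closing peak*, at level $-Z\delta\le-\ln n$. This day is the opening peak of the next cycle.

Fix an algorithm with history $h$. We bound the expected total payoff of the investors who start on days $\sigma=1,\ldots,T$ of one cycle.

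We have $T-F\le2(c+1)K+(c+1)\sum_{j\le2cK}D_j$. The $D_j$ have exponential tails and $K=o(n-F)$, so a Chernoff bound gives $\mathbb E[T\,\mathbf 1_{T>n}]=o(1)$. It remains to count payoffs on the event $T\le n$. On this event each of the investors has the closing peak in her horizon. Hence a dollar spent at level $x$ pays at most $\min\{1,\exp(x+Z\delta)\}$. We divide the purchases into three classes.

*Purchases up to day $B+F$.* Investor $\sigma$ makes these at levels at most $-b\min\{\sigma,K\}$. Their total payoff is at most
$$\sum_{\sigma=1}^n\min\{1,\exp(Z\delta-b\min\{\sigma,K\})\}\le Z\delta/b+O(1).$$
The expectation of this bound is at most $\frac{\ln n}b+\frac{\sqrt{2bh'}}{2b}+O(1)$.

*Purchases after day $T+K$.* By then the level has fallen by $bK\ge\ln n$ from the closing peak. All later peaks are also at least $\ln n$ below that peak. These purchases pay at most $1/n$ per investor, and at most 1 in total.

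*Purchases on days $B+F+1,\ldots,T+K$.* On these days the market coincides with the ladder with top $J$. The payoff per dollar is at most the exponential factor in Lemma 3.5. There are two kinds of investors.

First fix $\sigma\le h'$, and condition on $B$ and on all earlier cycles. The purchases of investor $\sigma$ are then given by a rule, and $J$ is uniform on $\nu$ values. By Lemma 3.5, these investors together receive an expected payoff of at most
$$\frac{\kappa h'}{\nu\delta}\le\frac{\kappa\sqrt{2bh'}}{2b}.$$

An investor with $h'<\sigma\le n$ has $h'=h$ and sees nothing before day 1 of the cycle. Index her by $i=\sigma-B$, so that $|i|<n$. Counting days from the end of the fall, every change of level that she sees is $-b$ on days up to 0 and is zero on days $1,\ldots,F$. So whenever $h<B+i\le n$, her purchases on the ladder are given by a rule that depends only on $i$, and not on $B$ or $Z$. Charging the payoff of this rule for all values of $B$ can only increase the expectation. Since $\Pr(J=j)\le1/K$ for all $j$, Lemma 3.5 bounds the total over $i$ by $2n\kappa/(K\delta)=O(\sqrt{\ln n})$.

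Altogether, the expected total payoff per cycle is at most
$$P=(\kappa+o(1))\frac{\ln n+\sqrt{2bh'}}b .$$
Investors $1,\ldots,N$ belong to the first $\lceil N/F\rceil$ cycles. By Fatou's lemma, the expected lower limit of their mean payoff is at most $P/F$. So some market has lower limit at most $P/F$, and
$$r^*(n,h)\ge F/P=(1/\kappa-o(1))\rho(n,h).$$
Finally, $\kappa$ can be made arbitrarily close to 1 by taking $c$ large. ∎

The next theorem combines the three bounds.

**Theorem 3.7.** *Fix $\alpha,\beta>1$ and let $n\to\infty$.*

1. *Uniformly in $h\ge0$, we have $(1-o(1))\rho(n,h)\le r^*(n,h)\le(4+2\sqrt2+o(1))\rho(n,h)$.*
2. *If $h=o(\log^2n)$, then $(1-o(1))\,n/\log_\beta n\le r^*(n,h)\le(2+o(1))\,n/\log_\beta n$.*

*Proof.* Statement 2 and the lower bound in Statement 1 follow from Theorems 3.4 and 3.6. Theorem 3.4 also gives the upper bound in Statement 1 when $h'=\min\{h,n\}<\ln n$. For $h'\ge\ln n$, Theorems 3.4 and 3.1 give
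$$r^*(n,h)\ln n\le(2+o(1))bn,\qquad r^*(n,h)\sqrt{2bh'}\le(2+2\sqrt2+o(1))bn.$$
Adding these inequalities completes the proof. ∎

### 3.4. Comparison with the balanced strategy

The next lemma shows that neither a rolling horizon alone nor a dynamic algorithm alone gives a sublinear ratio.

**Lemma 3.8.**

1. *Every static algorithm has rolling ratio greater than $r_{\rm s}^*-1$. The balanced strategy has rolling ratio at most $r_{\rm s}^*$.*
2. *For every algorithm, with any history, some market has $H_1=O(1/n)$.*

*Proof.* Statement 1. By [2], the balanced strategy pays every investor at least $1/r_{\rm s}^*$. For the lower bound, let
$$S=1+\frac1{\alpha-1}+\frac1{\beta-1},$$
so that $r_{\rm s}^*=1+(n-1)/S$. Consider the market of period $n$ with $e_i=\max\{\beta^{-i},\alpha^{i-n}\}$ for $0\le i\le n$. Every horizon has maximum rate 1. Hence every static algorithm has mean payoff $\frac1n\sum_{i=0}^{n-1}e_i<S/n$.

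Statement 2. Let the market be constant up to day 0 and then follow a ladder whose top is uniform on $\{1,\ldots,\lfloor\varepsilon n\rfloor\}$. For a small constant $\varepsilon$, the top is reached by day $n$ except with exponentially small probability. Lemma 3.5 then gives $\mathbb EH_1=O(1/n)$. ∎

The table evaluates the bounds for the Taipei limits used in [2], namely $\alpha=1/0.93$ and $\beta=1.07$. The guarantee for HIST is the better one from about 700 trading days on.

| $n$ | $r_{\rm s}^*$ | Theorem 3.1 with $h=n$ |
|---|---|---|
| 250 | 9.7 | 16.0 |
| 2,500 | 88.5 | 46.4 |
| 10,000 | 351.0 | 90.8 |

## 4. Open problems

We have determined the optimal rolling ratio for every length of history, asymptotically up to an absolute constant. We have not determined the leading constant. In particular, does $r^*(n,0)\log_\beta n/n$ converge, and does its limit depend on $\alpha$? Theorem 3.7 confines any limit to $[1,2]$.

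Two changes to the model also seem worth studying. One is to replace the arithmetic mean of the payoffs with their geometric mean or a quantile. Our proofs offset the losses of many investors with large gains of a few, so they do not apply to those measures. The other is to replace the daily bound in Corollary 3.2 with a moment condition on the log returns, and to find how the optimal exponent of $n$ depends on the moment.
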